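\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimax Estimation of the Order of Non-Parametric Hidden Markov Models using the Singular Values of a Hankel Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a hidden Markov model has an invertible transition matrix and linearly independent emission densities on $\R^d$, its order $L$ is the rank of the integral operator $T$ attached to two consecutive observations. We determine how large the smallest non-zero singular value $\sigma_L(T)$ must be for $L$ to be recovered from one trajectory of length $n$. For bounded emission densities of Sobolev smoothness $s$ and any fixed $L\ge2$, the answer at confidence $1-\alpha$ is
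\[
n^{-2s/(4s+d)}+\sqrt{\ln(1/\alpha)/n}+\tm\ln(1/\alpha)/n
\]
up to constants, where $\tm$ is the mixing time (very small values of $\alpha$ are excluded when $s<d/2$). The previous guarantee required $(\tm\ln(1/\alpha)/n)^{1/(d+2)}$ and used a threshold involving $\tm$. Our estimator thresholds the singular values of a $2\times2$ block Hankel operator at levels computed from the data. It needs neither the mixing time, nor the smoothness, nor a bound on the order. It overestimates the order with probability at most $\alpha$ for every hidden Markov model, stationary or not. A matching lower bound is proved for all estimators.
\end{abstract}

\section{Introduction}

In a finite-state hidden Markov model (HMM), an unobserved Markov chain $(X_t)$ moves on $\{1,\dots,L\}$. Given this chain, the observations $Y_t$ are drawn independently, each from the emission distribution of the state $X_t$. The integer $L$ is the order of the model, and most procedures for estimating the other parameters take it as an input. This paper studies the estimation of $L$ from a finite sample when the emission distributions are not restricted to a parametric family.

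For parametric models the problem has a long history. Penalized likelihood estimators and their error exponents were analyzed by \citet{GB}, and a consistent marginal likelihood method is given by \citet{CFK}. Such results concern a fixed model and a growing sample. Uniform finite-sample results are more recent. For independent observations from Gaussian location mixtures, \citet{GN} obtain the minimax error rates by thresholding the spectrum of a Toeplitz operator.

Non-parametric HMMs are identifiable when the transition matrix is invertible and the emission distributions are linearly independent \citep{GCR}. Under these conditions, \citet{Leh} constructs two strongly consistent estimators of the order. For two states, \citet{AGN} describe how the minimax risk for the parameters deteriorates as the model approaches independence, with constants that depend on a spectral gap.

The closest work is that of \citet{DEEM}, which adapts to HMMs a method of \citet{KM} for mixtures. There, $L$ is identified with the rank of the integral operator $T$ whose kernel is the density of $(Y_t,Y_{t+1})$, and the spectrum of a kernel estimator of $T$ with bandwidth $h$ is thresholded at
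\begin{equation}\label{eq:old}
\frac{\|K_h\|^2_{L^2(\R^d)}}{\sqrt n}\Big[\Big(36\,\frac{n+1}{n}\,\tm\ln\frac1\alpha\Big)^{1/2}+(9+8\tm)^{1/2}\Big].
\end{equation}
Their main theorem bounds the probability of overestimation by $\alpha$. If the pair density has three derivatives, it also gives recovery with probability $1-\alpha$ once $\sigma_L(T)$ exceeds twice \eqref{eq:old} plus a bias of order $h^2$.\footnote{We refer to Section 3.1 of the arXiv version. The statement there also asserts that underestimation has probability zero. The proof bounds this probability by $\alpha$, and we compare with what is proved.} With the best bandwidth, this requires
\begin{equation}\label{eq:oldrate}
\sigma_L(T)\gtrsim\big(\tm\ln(1/\alpha)/n\big)^{1/(d+2)}.
\end{equation}
As $\tm$ is unknown, the threshold is calibrated in practice by a clustering heuristic, which the finite-sample theorem does not cover. We know of no sharper finite-sample guarantee for general $L$, and of no minimax lower bound for the order in this setting.

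We improve both parts of that theorem and show that the resulting rate is optimal. Our threshold is an explicit function of the data, and it controls overestimation without any assumption on the HMM (Theorem~\ref{thm:main}). For bounded emission densities of smoothness $s$, condition \eqref{eq:oldrate} is replaced by the rate displayed in the abstract (Corollary~\ref{cor:rate}). The mixing time thus leaves the non-parametric term and enters only through the ratio $\tm/n$. None of the three terms can be improved by any estimator (Theorem~\ref{thm:lower}). We also find the minimax rate when smoothness is measured on the pair density, as in \citet{DEEM}.

The main new ingredient is a stability property (Lemma~\ref{lem:stable}). When pairs at lags two and three are added to consecutive pairs, the operator has a factorization in which both outer factors have singular values at least $\sqrt{\sigma_L(T)}$. The smoothing error and the error in the empirical state frequencies then need only be small compared with $\sqrt{\sigma_L(T)}$, instead of $\sigma_L(T)$. The other tools are known. Operators pairing past and future observations are standard in spectral learning \citep{HKZ,Song}. Operator-norm errors of order $(nh^d)^{-1/2}$ appear in \citet{LP} for wavelet estimators and fully observed chains. Our data-driven bound rests on \citet{BvH} and on an exponential supermartingale of the kind used by \citet{FGL}. One of our lower bounds uses the random-sign method of \citet{Ing}.

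Section~\ref{sec:rank} defines the operators and the estimator. Section~\ref{sec:th} states the guarantees and the lower bound. Section~\ref{sec:comp} deals with computation and Section~\ref{sec:cl} concludes. Proofs are in the appendices.

\section{Order of an HMM and rank of a Hankel operator}\label{sec:rank}

\subsection{Hidden Markov model}

We observe $Y_0,\dots,Y_{n+2}\in\R^d$, with $n\ge3$, from an HMM whose latent chain $X=(X_t)$ has $L$ states and transition matrix $A$. The following standard conditions are needed only to rule out underestimation.

\begin{assumption}\label{ass:id}
The matrix $A$ is invertible, irreducible and aperiodic, and $X_0$ follows its stationary distribution $\pi$. The emission distributions have linearly independent densities $f_1,\dots,f_L$ in $\cH=L^2(\R^d)$.
\end{assumption}

Under this assumption we write $p$ for the density of $(Y_t,Y_{t+1})$ and set
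\[
\tm=\min\{t\ge1:\max_\ell\|A^t[\ell,\cdot]-\pi\|_{TV}\le1/4\}.
\]
The symbol $\|\cdot\|$ denotes a Hilbert norm or an operator norm, $\sigma_\ell$ is the $\ell$-th largest singular value, and $u\otimes v$ is the operator $w\mapsto\langle v,w\rangle u$. The Fourier transform is $\widehat f(\xi)=\int e^{-i\xi\cdot y}f(y)\dd y$. Operators on $\cH$ act on $\cH^2$ coordinatewise.

\subsection{Integral operators}

Let Assumption~\ref{ass:id} hold. Let $\ell^2(\pi)$ be $\R^L$ with the inner product $\sum_\ell\pi_\ell a_\ell b_\ell$, in which $A$ is a contraction. Define $F:\ell^2(\pi)\to\cH$ by $Fa=\sum_\ell\pi_\ell a_\ell f_\ell$, so that $(F^*u)_\ell=\langle f_\ell,u\rangle$. The integral operator whose kernel is the density of $(Y_t,Y_{t+j})$ is $T_j=FA^jF^*$. The operator $T=T_1$ has rank $L$. It is the adjoint of the one in \citet{DEEM}, and so has the same singular values.

We work with the Hankel operator on $\cH^2$ given by
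\begin{equation}\label{eq:H}
H=\begin{pmatrix}T_1&T_2\\T_2&T_3\end{pmatrix}=\cP A\cQ^*,\qquad
\cP a=(Fa,FAa),\quad \cQ a=(Fa,FA^*a).
\end{equation}
It also has rank $L$. Its advantage over $T$ is the following property.

\begin{lemma}\label{lem:stable}
Let $F:\ell^2(\pi)\to\cH$ be any linear map such that $\rho=\sigma_L(FAF^*)>0$, and define $\cP,\cQ$ by \eqref{eq:H}. Then $\sigma_L(\cP)$ and $\sigma_L(\cQ)$ are at least $\sqrt{2\rho}$. If $0\le\varepsilon\le\sqrt\rho$, and if $\|\cP'-\cP\|$ and $\|\cQ'-\cQ\|$ are at most $\sqrt2\,\varepsilon$, then
\[
\sigma_L(\cP'A\cQ'^*)\ge(\sqrt\rho-\varepsilon)^2 .
\]
\end{lemma}

Let $\Pi_h$ be the orthogonal projection of $\cH$ onto the functions whose Fourier transform is supported in $\{|\xi|\le1/h\}$. Because of Lemma~\ref{lem:stable}, the bias in our results is
\begin{equation}\label{eq:beta}
\beta(h)=\min\Big\{\sum_{\ell=1}^L\pi_\ell\|f_\ell-\Pi_hf_\ell\|^2,\ \|T-\Pi_hT\Pi_h\|\Big\},
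\end{equation}
in which the approximation error of the emission densities is squared.

This squaring fails for $T$ itself. Take $d=1$ and $h,\epsilon\in(0,1/4]$. Let $f$ be a density with $\widehat f$ supported in $[-1,1]$, and put $v(y)=f(y)\sin(3y)/4$ and $u(y)=\epsilon f(y)\sin((1+1/h)y)$. Let $(\mathbf 1,a,b)$ be an orthonormal basis of $\ell^2(\pi)$ for the uniform distribution on three states, and set
\[
f_\ell=f+a_\ell v+b_\ell u,\qquad A[\ell,m]=\tfrac13+\tfrac1{12}(a_\ell b_m+b_\ell a_m).
\]
Then $T=f\otimes f+(u\otimes v+v\otimes u)/4$ with $f,u,v$ orthogonal. Hence $\sigma_3(T)\asymp\epsilon$ and $\beta(h)\lesssim\epsilon^2$, yet $\Pi_hT\Pi_h=f\otimes f$ has rank one.

\subsection{Estimator of the order of the HMM}

\begin{assumption}\label{ass:K}
The kernel $K\in L^1(\R^d)\cap L^2(\R^d)$ satisfies $|\widehat K(\xi)|\ge1/2$ for $|\xi|\le1$, and
$\kappa:=\sup_\xi|\widehat K(\xi)|^2\prod_{j=1}^d(1+\xi_j^2)<\infty$.
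\end{assumption}

The Gaussian kernel satisfies this assumption with $\kappa=1$, and can be used whatever the smoothness. For a bandwidth $h$, put $K_h=h^{-d}K(\cdot/h)$, $k_y=K_h(\cdot-y)$ and $M_h=2^d\kappa h^{-d}$. The empirical smoothed version of $H$ is
\[
\hat H_h=\frac1n\sum_{t=1}^nU_t\otimes V_t,\qquad U_t=(k_{Y_t},k_{Y_{t-1}}),\quad V_t=(k_{Y_{t+1}},k_{Y_{t+2}}).
\]
The threshold uses two counts. With the cells $I_i=h(i+[0,1)^d)$, $i\in\mathbb Z^d$, let
\begin{align*}
N_{1,h}&=\max_i\ \mathrm{card}\{0\le t\le n+2:Y_t\in I_i\},\\
N_{2,h}&=\max_{r\in\{0,1\},\,r'\in\{1,2\}}\ \max_{i,i'}\ \mathrm{card}\{1\le t\le n:Y_{t-r}\in I_i,\ Y_{t+r'}\in I_{i'}\}.
\end{align*}
Given $\alpha\in(0,1)$, define for $\ell\ge1$
\begin{equation}\label{eq:tau}
q_\ell=9\ell+\ln\frac{9n^2}{\alpha},\qquad
\tau_{\ell,h}=\frac{1000\,M_h}{n}\Big(\sqrt{N_{1,h}}+\sqrt{q_\ell(N_{2,h}+q_\ell)}\Big).
\end{equation}
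With the grid $\cG=\{2^{-j}:j\in\mathbb Z,\ 0\le j\le\log_2n\}$, the estimator is
\begin{equation}\label{eq:est}
\hat L=\max_{h\in\cG}\ \mathrm{card}\{\ell\ge1:\sigma_\ell(\hat H_h)>\tau_{\ell,h}\}.
\end{equation}
It depends only on the data, the kernel and $\alpha$.

\section{Properties of the estimator of the HMM order}\label{sec:th}

\subsection{Non-asymptotic results}

To control overestimation, it is enough to show that the empirical operator is close to some operator of rank at most $L$, which may be random. We first apply this remark to the estimator of \citet{DEEM}.

\begin{proposition}\label{prop:pair}
Let $\hat T_h=n^{-1}\sum_{t=1}^nk_{Y_t}\otimes k_{Y_{t+1}}$. For every HMM with $L$ states, with probability at least $1-\alpha$,
\[
\Big(\sum_{j>L}\sigma_j^2(\hat T_h)\Big)^{1/2}\le\|K_h\|^2\sqrt{8\ln(2/\alpha)/n}.
\]
\end{proposition}

The right-hand side is known and is always smaller than \eqref{eq:old}. It can therefore replace \eqref{eq:old} in their procedure with no loss in either guarantee. This alone does not improve the exponent in \eqref{eq:oldrate}. For that we use the estimator \eqref{eq:est}. Under Assumption~\ref{ass:id}, set
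\[
B_h=\max_\ell\ \max\Big\{\|f_\ell\|^2,\ h^{-d}\max_i\int_{I_i}f_\ell\Big\}.
\]
This quantity is always finite, and it is at most $\max_\ell\|f_\ell\|_\infty$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:K} hold and let $\alpha\in(0,1)$.

(i) For every HMM with $L$ states, whatever its initial distribution, transition matrix and emission distributions,
\[
\PP(\hat L>L)\le\alpha/3 .
\]

(ii) There is a constant $C$ depending only on $d$ and $\kappa$ such that, if Assumption~\ref{ass:id} holds and
\begin{equation}\label{eq:cond}
\sigma_L(T)\ge C\min_{h\in\cG}\Big\{\beta(h)+\sqrt{\frac{B_h}{nh^d}}+B_h\sqrt{\frac{q_L}{n}}+\frac{q_L}{nh^d}+B_h\frac{\tm\,(L+\ln(1/\alpha))}{n}\Big\},
\end{equation}
then $\PP(\hat L=L)\ge1-\alpha$.
\end{theorem}

By (i), $\hat L$ is a lower confidence bound for the order that is valid over all HMMs. In (ii), the leading stochastic term is $(nh^d)^{-1/2}$, against $h^{-d}(\tm/n)^{1/2}$ in \eqref{eq:old}. The bias is never of larger order than $\|T-\Pi_hT\Pi_h\|$, and the estimator benefits from the best bandwidth of the grid without knowing it.

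\subsection{Minimax rates}

Let $\|\cdot\|_{H^s}$ be the Sobolev norm with Fourier weight $(1+|\xi|^2)^{s/2}$, normalized so that $H^0=L^2$. Fix $s,R,B>0$. We consider two smoothness conditions, each with its own exponent $\gamma$:
\[
\text{(E)}\quad \max_\ell\|f_\ell\|_{H^s(\R^d)}\le R,\ \ \gamma=2s;
\qquad\qquad
\text{(P)}\quad \|p\|_{H^s(\R^{2d})}\le R,\ \ \gamma=s .
\]
Choose either of them. For an integer $t_\star\ge1$, let $\mathcal M(t_\star)$ be the set of HMMs that satisfy the chosen condition, Assumption~\ref{ass:id}, $\max_\ell\|f_\ell\|_\infty\le B$ and $\tm\le t_\star$. Put
\begin{equation}\label{eq:rate}
x=L+\ln\frac1\alpha,\qquad
\rho_n=n^{-\gamma/(2\gamma+d)}+\sqrt{\frac xn}+\frac{t_\star x}{n}.
\end{equation}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:K} hold, and suppose that $\gamma\ge d$ or $x\le n^{\gamma/(2\gamma+d)}$. There is a constant $C$ depending only on $(d,\kappa,s,R,B)$ such that $\PP(\hat L=L)\ge1-\alpha$ for every model of order $L$ in $\mathcal M(t_\star)$ with $\sigma_L(T)\ge C\rho_n$.
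\end{corollary}

\begin{theorem}\label{thm:lower}
Let $L\ge2$. There is a constant $c>0$ depending only on $(L,d,s,R,B)$ with the following property. For all $n\ge3$, $t_\star\ge1$ and $\alpha\le1/8$, and for every estimator $\tilde L(Y_0,\dots,Y_{n+2})$, some model in $\mathcal M(t_\star)$ of order $L'\in\{L-1,L\}$ satisfies
\[
\sigma_{L'}(T)\ge c\min\{1,\rho_n\}\qquad\text{and}\qquad\PP(\tilde L\ne L')>\alpha .
\]
\end{theorem}

For each fixed order, $\rho_n$ is therefore the minimax separation rate, jointly in $n$, $t_\star$ and $\alpha$, within the range of Corollary~\ref{cor:rate}. The lower bound applies to estimators that know the smoothness, the bound on the mixing time and the two possible orders. The estimator $\hat L$ knows none of these and loses only a constant factor.

For example, take $d=1$ and $s=3$, with $\alpha$ and $\tm$ fixed. Condition \eqref{eq:oldrate} asks for a singular value of order $n^{-1/3}$. The optimal orders are $n^{-3/7}$ under (P) and $n^{-6/13}$ under (E). The latter is unaffected by mixing times as large as $n^{7/13}$.

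\subsection{Asymptotic results}

Like the estimators of \citet{Leh}, ours is strongly consistent. No smoothness or boundedness is needed for this.

\begin{corollary}\label{cor:as}
Under Assumptions~\ref{ass:id} and~\ref{ass:K}, with $\alpha=n^{-2}$, almost surely $\hat L=L$ for all large $n$.
\end{corollary}

\section{Computing the singular values}\label{sec:comp}

As in \citet{KM}, the computation reduces to Gram matrices. Let $\phi_h(y,y')=\langle k_y,k_{y'}\rangle$, which equals $(2h\sqrt\pi)^{-d}\exp(-|y-y'|^2/(4h^2))$ for the Gaussian kernel. Define the $n\times n$ matrices
\[
W_-[t,t']=\phi_h(Y_t,Y_{t'})+\phi_h(Y_{t-1},Y_{t'-1}),\qquad
W_+[t,t']=\phi_h(Y_{t+1},Y_{t'+1})+\phi_h(Y_{t+2},Y_{t'+2}).
\]
The polar decompositions of the maps $a\mapsto\sum_ta_tU_t$ and $a\mapsto\sum_ta_tV_t$ show that $\hat H_h$ and $n^{-1}W_-^{1/2}W_+^{1/2}$ have the same non-zero singular values. Hence $\hat L$ requires $O(\ln n)$ decompositions of $n\times n$ matrices.

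\section{Conclusion}\label{sec:cl}

Overestimation of the order can be controlled at a prescribed level over all HMMs, by an estimator that also attains the minimax separation rate. Three points remain open. The numerical constant in \eqref{eq:tau} has not been optimized and is too conservative for moderate samples, where Proposition~\ref{prop:pair} may be more useful. We do not claim that the dependence of \eqref{eq:rate} on $L$ is optimal when $L$ grows with $n$. Finally, when $\gamma<d$, our upper bound matches the lower bound only for $\ln(1/\alpha)\lesssim n^{\gamma/(2\gamma+d)}$.

\appendix

\section{Preliminary results}

For a random element $Z$ of a normed space we write $|Z|_q=(\E\|Z\|^q)^{1/q}$. We use two standard facts on nets. The unit sphere in dimension $m$ has a $1/4$-net with at most $9^m$ points. The norm of an operator $\Delta$ between finite-dimensional spaces is at most $2\max\langle u,\Delta v\rangle$, where $u$ and $v$ range over such nets.

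The first lemma collects published inequalities. The others are proved in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:cited}
(a) \citep[Theorem 3.5]{Pin} If $D_1,\dots,D_n$ are martingale differences in a separable Hilbert space with $\|D_t\|\le b$, then $\PP(\|\sum_tD_t\|\ge y)\le2\exp(-y^2/(2nb^2))$.

(b) \citep[Theorem 3.1 with $\varepsilon=1/2$]{BvH} Let $G$ be a matrix with at most $n$ rows and columns and independent centered Gaussian entries. Suppose that each variance is at most $N_2$, and that the variances in each row and each column sum to at most $N_1$. Then $\E\|G\|\le3\sqrt{N_1}+12\sqrt{N_2\ln n}$.

(c) \citep[Theorem 3.4 and Proposition 3.4]{Pau} Let $(Z_t)$ be a stationary, irreducible and aperiodic finite Markov chain with mixing time at most $t_0\le n$. If $|\phi|\le b$ and $\E\phi(Z_1)^2\le V$, then with probability at least $1-2e^{-y}$,
\[
\Big|\frac1n\sum_{t=1}^n\phi(Z_t)-\E\phi(Z_1)\Big|\le C_0\Big(\sqrt{\frac{Vt_0y}{n}}+\frac{bt_0y}{n}\Big),
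\]
where $C_0$ is a universal constant.
\end{lemma}

\begin{lemma}\label{lem:kernel}
Let Assumption~\ref{ass:K} hold, and put $g_u(y)=\langle u,k_y\rangle$ for $u\in\cH$.

(a) We have $\sum_i\sup_{I_i}g_u^2\le M_h\|u\|^2$. In particular $\|k_y\|^2\le M_h$.

(b) Consider at most $n$ deterministic pairs $(y_t,y'_t)$. Suppose that each cell contains at most $N_1$ of the $y_t$ and at most $N_1$ of the $y'_t$, and that each product of two cells contains at most $N_2$ pairs. If the $\eta_t$ are independent standard Gaussian variables and $q\ge\max(2,\ln n)$, then, for the operator norm,
\[
\Big|\sum_t\eta_t\,k_{y_t}\otimes k_{y'_t}\Big|_q\le M_h\big(3\sqrt{N_1}+13\sqrt{qN_2}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
Throw $m$ balls independently into countably many boxes, not necessarily with the same distribution. Let $N$ be the largest count and $\bar N$ the largest expected count. For $q\ge\ln(3m)$,
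\[
|N|_q\le2\bar N+2q,\qquad \PP(N>2\bar N+2q)\le e^{-q},\qquad \PP(\bar N>2N+2q)\le e^{-q}.
\]
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $z_1,\dots,z_m\in[-1,1]$ be adapted to a filtration $(\mathcal F_j)$, where $m\le n$ and $n\ge3$. For $q\ge1$, with probability at least $1-ne^{-q}$,
\[
\sum_j\big(z_j-\E[z_j\mid\mathcal F_{j-1}]\big)\le2\Big(q\sum_jz_j^2\Big)^{1/2}+2q .
\]
\end{lemma}

\section{Proofs of the main results}

For a given bandwidth, let $\mu_\ell\in\cH$ be the mean of $k_Y$ under the $\ell$-th emission distribution.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Since $\rho>0$, the map $F$ is injective and $A$ is invertible. The null space of $FAF^*$ is thus the orthogonal complement of the range of $F$, and $\|FAF^*w\|\ge\rho\|w\|$ for $w$ in that range. Every $a\in\ell^2(\pi)$ can be written $a=F^*w$ with $w$ in the range of $F$. Then $\|w\|\le\|FAa\|/\rho$, and
\[
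\|a\|^2=\langle Fa,w\rangle\le\frac{\|Fa\|\,\|FAa\|}{\rho}\le\frac{\|\cP a\|^2}{2\rho}.
\]
The same argument with $A^*$ applies to $\cQ$.

With $\lambda=1-\varepsilon/\sqrt\rho$, it follows that $\|\cP'a\|\ge\lambda\|\cP a\|$ and $\|\cQ'a\|\ge\lambda\|\cQ a\|$ for all $a$. The min-max formula, applied once directly and once to the adjoint, gives
\[
\sigma_L(\cP'A\cQ'^*)\ge\lambda\,\sigma_L(\cP A\cQ'^*)\ge\lambda^2\sigma_L(\cP A\cQ^*)\ge\lambda^2\rho .
\]
The last inequality holds because $FAF^*$ is a block of $\cP A\cQ^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Let $m_\ell=\sum_{\ell'}A[\ell,\ell']\mu_{\ell'}$. The operator $T^\circ=n^{-1}\sum_tk_{Y_t}\otimes m_{X_t}$ has rank at most $L$. The left-hand side of the claim is therefore at most the Hilbert--Schmidt norm of
\[
\hat T_h-T^\circ=\frac1n\sum_{t=1}^nk_{Y_t}\otimes(k_{Y_{t+1}}-m_{X_t}).
\]
The summands are martingale differences for the filtration generated by $(X_t,Y_t)$, and their Hilbert--Schmidt norms are at most $2\|K_h\|^2$. Lemma~\ref{lem:cited}(a) gives the result.
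\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $h\in\cG$, and write $q=q_L$, $M=M_h$ and $N_j=N_{j,h}$. Note that $q\ge9$ and $q\ge\ln(3(n+3))$. Put
\[
\bar U_t=(\mu_{X_t},\mu_{X_{t-1}}),\qquad \bar V_t=(\mu_{X_{t+1}},\mu_{X_{t+2}}),\qquad
w_\ell=\sum_m\big(A[\ell,m]\mu_m,\ A^2[\ell,m]\mu_m\big),
\]
and define
\[
\bar H=\E[\hat H_h\mid X]=\frac1n\sum_{t=1}^n\bar U_t\otimes\bar V_t,\qquad
H_h^\circ=\frac1n\sum_{t=1}^n\bar U_t\otimes w_{X_t}.
\]
The operator $H^\circ_h$ has rank at most $L$. We shall prove that
\begin{equation}\label{eq:event}
\PP\big(\|\hat H_h-H_h^\circ\|\le\tau_{L,h}\ \text{ for all }h\in\cG\big)\ge1-\alpha/3 .
\end{equation}
On this event, $\sigma_\ell(\hat H_h)\le\tau_{L,h}\le\tau_{\ell,h}$ for all $\ell>L$ and $h\in\cG$, which gives (i).

\emph{Step 1: counts.} The four blocks of $n\hat H_h$ are the sums $\sum_tk_{Y_{t-r}}\otimes k_{Y_{t+r'}}$ with $r\in\{0,1\}$ and $r'\in\{1,2\}$. Split each sum according to the parity of $\lfloor t/(r+r')\rfloor$. This gives eight families of pairs $(Y_{t-r},Y_{t+r'})$. Within a family the sets $\{t-r,t+r'\}$ are disjoint, so the pairs are independent given $X$.

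Let $\bar N_1=\max_i\sum_{t=0}^{n+2}\PP(Y_t\in I_i\mid X)$. Let $\bar N_2$ be the largest conditional expected count, given $X$, of a family in a product of two cells. We apply Lemma~\ref{lem:count}, given $X$, to the observations and to each family. Outside an event of probability $9e^{-q}$,
\begin{equation}\label{eq:counts}
\bar N_1\le2N_1+2q,\qquad\bar N_2\le2N_2+2q .
\end{equation}

\emph{Step 2: emission noise.} Work conditionally on $X$. Let $Z_t$ be the summands of one family, and $N'$ its largest count in a product of two cells. Symmetrization costs a factor $2$, and replacing random signs by Gaussian variables costs a factor $\sqrt{\pi/2}$. Lemma~\ref{lem:kernel}(b), applied given the observations, and then Lemma~\ref{lem:count} yield
\[
\Big|\sum_t(Z_t-\E Z_t)\Big|_q\le\sqrt{2\pi}\,\Big|\sum_t\eta_tZ_t\Big|_q
\le\sqrt{2\pi}\,M\big(3|N_1|_q^{1/2}+13\sqrt q\,|N'|_q^{1/2}\big)\le2\sqrt\pi\,M\,\Theta,
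\]
where $\Theta=3(\bar N_1+q)^{1/2}+13(q(\bar N_2+q))^{1/2}$. By Markov's inequality, the norm of the centered sum exceeds $2e\sqrt\pi M\Theta$ with probability at most $e^{-q}$. Each block consists of two families, and the norm of a $2\times2$ block operator is at most twice the largest norm of a block. Since $8e\sqrt\pi\le39$, outside an event of probability $8e^{-q}$,
\begin{equation}\label{eq:emission}
n\|\hat H_h-\bar H\|\le39\,M\,\Theta .
\end{equation}

\emph{Step 3: transition noise.} Let $E=\mathrm{span}(\mu_1,\dots,\mu_L)^2$, a deterministic space of dimension at most $2L$. It contains the ranges of $\bar H-H^\circ_h$ and of its adjoint. Fix unit vectors $u=(u_0,u_1)$ and $v=(v_1,v_2)$ in $E$, and set
\[
z_t=\langle u,\bar U_t\rangle\langle v,\bar V_t\rangle/(2M)\in[-1,1].
\]
By the Cauchy--Schwarz and Jensen inequalities and Lemma~\ref{lem:kernel}(a),
\[
\sum_{t=1}^nz_t^2\le\frac1{M^2}\sum_{r,r'}\sum_{t=1}^n\E\big[g_{u_r}(Y_{t-r})^2g_{v_{r'}}(Y_{t+r'})^2\mid X\big]
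\le\frac{2\bar N_2}{M^2}\sum_{r,r'}\sum_{i,i'}\sup_{I_i}g_{u_r}^2\,\sup_{I_{i'}}g_{v_{r'}}^2\le2\bar N_2 .
\]
The variable $z_t$ is a function of $X_0,\dots,X_{t+2}$, and the Markov property gives
\[
\E[z_t\mid X_0,\dots,X_t]=\langle u,\bar U_t\rangle\langle v,w_{X_t}\rangle/(2M).
\]
Apply Lemma~\ref{lem:mart} separately to even and odd $t$. With probability at least $1-2ne^{-q}$,
\[
n\langle u,(\bar H-H^\circ_h)v\rangle\le8M\big((2q\bar N_2)^{1/2}+q\big).
\]
A $1/4$-net of the unit sphere of $E$ gives at most $9^{4L}\le e^{9L}$ pairs $(u,v)$. Hence, outside an event of probability $2ne^{9L-q}$,
\begin{equation}\label{eq:transition}
n\|\bar H-H^\circ_h\|\le16M\big((2q\bar N_2)^{1/2}+q\big).
\end{equation}

\emph{Step 4: conclusion.} Suppose that \eqref{eq:counts}--\eqref{eq:transition} hold. Then $\bar N_j+q\le3(N_j+q)$. Since $39\sqrt3\le68$ and $3\sqrt q\le q$, the right-hand side of \eqref{eq:emission} is at most
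\[
68M\big(3\sqrt{N_1}+14\sqrt{q(N_2+q)}\big).
\]
That of \eqref{eq:transition} is at most $48M\sqrt{q(N_2+q)}$. Their sum is at most $n\tau_{L,h}$. The grid has at most $n$ points, so the total probability of failure is at most $n(17+2ne^{9L})e^{-q}\le3n^2e^{9L-q}=\alpha/3$. This proves \eqref{eq:event}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $h$ attain the minimum in \eqref{eq:cond}. We keep the notation above and write $\rho=\sigma_L(T)$ and $\Pi=\Pi_h$. Taking $C\ge16$ ensures that $\beta(h)\le\rho/16$.

\emph{Step 1: the threshold is small.} We have $\bar N_1\le2nB_hh^d$ and $\bar N_2\le nB_h^2h^{2d}$. By Lemma~\ref{lem:count}, outside an event of probability $9e^{-q}\le\alpha/3$, we have $N_1\le2\bar N_1+2q$ and $N_2\le4\bar N_2+4q$. In that case
\begin{equation}\label{eq:tausmall}
\tau_{L,h}\le C_1(d,\kappa)\Big(\sqrt{\frac{B_h}{nh^d}}+B_h\sqrt{\frac qn}+\frac q{nh^d}\Big)<\frac\rho{32},
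\end{equation}
provided that $C$ is large enough.

\emph{Step 2: factorization.} Let $S$ be convolution with $K_h$, so that $\mu_\ell=Sf_\ell$. Define $\hat\cP:\ell^2(\pi)\to\cH^2$ by
\[
\hat\cP a=\frac1n\sum_{t=1}^na_{X_t}\,(f_{X_t},f_{X_{t-1}}).
\]
Stationarity gives $\E\hat\cP=\cP$. For $v\in\cH^2$ we have $\langle w_\ell,v\rangle=(A\cQ^*S^*v)_\ell$, so $H^\circ_h=S\hat\cP A\cQ^*S^*$. By Assumption~\ref{ass:K}, $\Pi=\Gamma S$ for a Fourier multiplier $\Gamma$ of norm at most $2$. Hence
\begin{equation}\label{eq:factor}
\sigma_L(H^\circ_h)\ge\tfrac14\,\sigma_L\big(\Pi\hat\cP\,A\,(\Pi\cQ)^*\big).
\end{equation}

\emph{Step 3: concentration of $\hat\cP$.} Removing one term from the sum
\[
T=\sum_\ell\pi_\ell f_\ell\otimes\Big(\sum_mA[\ell,m]f_m\Big)
\]
leaves an operator of rank less than $L$. Therefore
\begin{equation}\label{eq:pimin}
\rho\le B_h\min_\ell\pi_\ell .
\end{equation}
Fix unit vectors $a\in\ell^2(\pi)$ and $u\in\mathrm{span}(f_1,\dots,f_L)^2$. Then $\langle u,\hat\cP a\rangle$ is the average of
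\[
\phi(X_{t-1},X_t)=a_{X_t}\langle u,(f_{X_t},f_{X_{t-1}})\rangle .
\]
We have $\E\phi^2\le2B_h$, and \eqref{eq:pimin} gives $|\phi|\le B_h\sqrt{2/\rho}$. On the pairs of positive probability, the chain $(X_{t-1},X_t)$ is irreducible and aperiodic. Its distance to stationarity after $j+1$ steps from $(\ell',\ell)$ is $\|A^j[\ell,\cdot]-\pi\|_{TV}$, so its mixing time is at most $2\tm$. Moreover, $2\tm\le n$ by \eqref{eq:cond} and \eqref{eq:pimin}.

Apply Lemma~\ref{lem:cited}(c) with $y=7L+\ln(6/\alpha)$ to the at most $9^{3L}\le e^{7L}$ pairs $(a,u)$ taken from two $1/4$-nets. With probability at least $1-\alpha/3$,
\[
\|\hat\cP-\cP\|\le C_2\sqrt\rho\,(\sqrt\vartheta+\vartheta),\qquad\vartheta=\frac{B_h\tm y}{n\rho},
\]
where $C_2$ is universal. Condition \eqref{eq:cond} gives $\vartheta\le9/C$. For $C$ large enough we obtain $\|\hat\cP-\cP\|\le\sqrt\rho/4$.

\emph{Step 4: stability.} Suppose first that the minimum in \eqref{eq:beta} is attained by its first term. By the Cauchy--Schwarz inequality, $\|F-\Pi F\|\le\sqrt{\beta(h)}\le\sqrt\rho/4$. Both $\|\Pi\hat\cP-\cP\|$ and $\|\Pi\cQ-\cQ\|$ are then at most $(1+\sqrt2)\sqrt\rho/4$. Lemma~\ref{lem:stable} with $\varepsilon=\sqrt\rho/2$ gives
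\[
\sigma_L\big(\Pi\hat\cP\,A\,(\Pi\cQ)^*\big)\ge\rho/4 .
\]
Otherwise, Weyl's inequality gives $\sigma_L(\Pi T\Pi)\ge15\rho/16$. We then apply Lemma~\ref{lem:stable} to the map $\Pi F$, whose factors are $\Pi\cP$ and $\Pi\cQ$, with $\varepsilon=\sqrt\rho/4$. The same bound follows, since $(\sqrt{15}-1)^2/16\ge1/4$.

In both cases \eqref{eq:factor} yields $\sigma_L(H_h^\circ)\ge\rho/16$. The event in \eqref{eq:event} and the events of Steps 1 and 3 hold together with probability at least $1-\alpha$. On their intersection, \eqref{eq:tausmall} gives, for all $\ell\le L$,
\[
\sigma_\ell(\hat H_h)\ge\rho/16-\tau_{L,h}>\tau_{L,h}\ge\tau_{\ell,h}.
\]
Thus $\hat L\ge L$, and $\hat L\le L$ on the event in \eqref{eq:event}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By Plancherel's identity, $\|f_\ell-\Pi_hf_\ell\|^2\le R^2h^{2s}$ under (E). Under (P), the Hilbert--Schmidt norm of $T-\Pi_hT\Pi_h$ is at most $Rh^s$. In both cases $\beta(h)\lesssim h^\gamma$. Also $B_h\le B$ and $q_L\lesssim x+\ln n$.

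Put $\delta_0=n^{-\gamma/(2\gamma+d)}$ and $\delta=\delta_0+\sqrt{x/n}$. If $C\ge B$, the hypothesis and \eqref{eq:pimin} force $\delta\le1$. Since $\delta^{1/\gamma}\ge1/n$, some $h\in\cG$ satisfies $\delta^{1/\gamma}\le h\le2\delta^{1/\gamma}$. For this bandwidth,
\[
\beta(h)\lesssim\delta,\qquad\frac1{nh^d}\le\delta_0^2,\qquad\sqrt{\frac{q_L}n}\lesssim\delta,\qquad\frac{\ln n}{nh^d}\lesssim\delta_0 .
\]
It remains to bound $x/(nh^d)$. If $x\le1/\delta_0$, it is at most $\delta_0$. If $\gamma\ge d$, it is at most $\delta^{2-d/\gamma}\le\delta$. The right-hand side of \eqref{eq:cond} is therefore at most a constant times $\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We start with two reductions. Multiplying the observations by $b\ge1$ does not change the estimation problem. It multiplies the singular values of $T$ by $b^{-d}$, and each of the norms $\|f_\ell\|_\infty$, $\|f_\ell\|_{H^s}$ and $\|p\|_{H^s}$ by at most $b^{-d/2}$. It is thus enough to build models in which the relevant norms are bounded in terms of $(L,d,s)$. Next, $x\le L\ln(1/\alpha)$. It is thus enough to prove the claim with $\rho_n$ replaced in turn by
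\[
n^{-\gamma/(2\gamma+d)},\qquad\sqrt{\ln(1/\alpha)/n},\qquad t_\star\ln(1/\alpha)/n .
\]
We shall use that $\alpha^{1/4}/4>\alpha$ when $\alpha\le1/8$.

\emph{Step 1: the model of order $m=L-1$.} Let $\varphi_1$ be a smooth, compactly supported density equal to $1/2$ on $[0,1]^d$. Let $\varphi_2,\dots,\varphi_L$ be translates of it, the $L$ supports being disjoint. Let $\PP_0$ be the stationary HMM with emission densities $\varphi_1,\dots,\varphi_m$ and transition matrix
\[
A_0=\tfrac14I+\tfrac3{4m}\mathbf 1\mathbf 1^\top .
\]
Its mixing time is $1$. Its operator $T^{(0)}$ satisfies $\sigma_m(T^{(0)})\ge\|\varphi_1\|^2/(4m)$.

\emph{Step 2: splitting a state.} Fix a smooth function $\psi\ne0$ with compact support in $(0,1)^d$, such that $\int\psi=0$ and $|\psi|\le1$. For an integer $J\ge1$, let $D=J^d$. For $\theta\in\{-1,1\}^D$, let
\[
u_\theta(y)=\sum_{j\in\{0,\dots,J-1\}^d}\theta_j\psi(Jy-j).
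\]
Let $0<\zeta^2\le J^{-\gamma}$. Replace state $1$ by two states with emission densities $\varphi_1(1\pm\zeta u_\theta)=\varphi_1\pm\zeta u_\theta/2$. Let $\pi$ give mass $1/(2m)$ to each of them and $1/m$ to every other state. Let $\PP_\theta$ be the stationary HMM with transition matrix $\frac14I+\frac34\mathbf 1\pi^\top$. It satisfies Assumption~\ref{ass:id} and has mixing time $1$. Its operator is
\[
T=T^{(0)}+\frac{\zeta^2}{16m}\,u_\theta\otimes u_\theta .
\]
The function $u_\theta$ has norm $\|\psi\|$ and is orthogonal to every $\varphi_\ell$, so $\sigma_L(T)\gtrsim\zeta^2$.

The $H^s$ norms of $u_\theta$ and of $(y,y')\mapsto u_\theta(y)u_\theta(y')$ are $O(J^s)$. For integer $s$ this holds because the bumps have disjoint supports, and the general case follows by interpolation. Since $\zeta^2\le J^{-\gamma}$, the norm in the chosen condition, (E) or (P), is bounded.

Both latent chains can be generated as follows. Cut the time axis between consecutive times independently with probability $3/4$, and draw one state from the stationary distribution for each resulting run. Let $\mathcal W$ record the runs and their states, the two copies of state $1$ being merged. Its distribution is the same under $\PP_0$ and under every $\PP_\theta$. Revealing $\mathcal W$ can only increase the total variation distance and the Kullback--Leibler divergence. Given $\mathcal W$, the likelihood ratio of $\PP_\theta$ to $\PP_0$ is
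\[
\Lambda_\theta=\prod_{\text{runs }\mathcal R\text{ in state }1}\ \frac12\sum_{\pm}\ \prod_{t\in\mathcal R}\big(1\pm\zeta u_\theta(Y_t)\big).
\]
Let $\omega=\zeta^2\int\varphi_1u_\theta u_{\theta'}$, so that $|\omega|\le\zeta^2|\langle\theta,\theta'\rangle|/D\le1$. In $\E_0[\Lambda_\theta\Lambda_{\theta'}\mid\mathcal W]$, a run of length $j$ in state $1$ contributes the factor
\[
\tfrac12\big[(1+\omega)^j+(1-\omega)^j\big]\le\cosh(j\omega)\le e^{j^2\omega^2/2}.
\]
Let $\Sigma$ be the sum of the squared lengths of all runs. Two times $t,t'$ lie in the same run with probability $4^{-|t-t'|}$. Therefore
\begin{equation}\label{eq:second}
\E_0[\Lambda_\theta\Lambda_{\theta'}\mid\mathcal W]\le\exp\Big(\frac{\zeta^4\Sigma\,\langle\theta,\theta'\rangle^2}{2D^2}\Big),\qquad
\E\Sigma\le\frac53(n+3)\le\frac{10}3n .
\end{equation}

\emph{Step 3: the first term.} Take $J=\lceil n^{1/(2\gamma+d)}\rceil$ and $\zeta^2=J^{-\gamma}/7$. Then $\zeta^2\gtrsim n^{-\gamma/(2\gamma+d)}$ and $\zeta^4\le D/(49n)$. Let $\bar\PP$ be the average of the $\PP_\theta$ over uniform $\theta$.

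The event $\{\Sigma\le20n\}$ has probability at least $5/6$. On this event, \eqref{eq:second} bounds the conditional $\chi^2$ divergence of $\bar\PP$ from $\PP_0$ by
\[
\E\exp\big(\langle\theta,\theta'\rangle^2/(4D)\big)-1\le\E e^{\eta^2/4}-1=\sqrt2-1 .
\]
Here $\theta,\theta'$ are independent and uniform, $\eta$ is standard Gaussian, and we used $e^{z^2/2}=\E e^{z\eta}$ and $\cosh z\le e^{z^2/2}$. Consequently
\[
\|\bar\PP-\PP_0\|_{TV}\le\tfrac16+\tfrac12(\sqrt2-1)^{1/2}<\tfrac12 .
\]
Any estimator thus errs with probability greater than $1/4$ under $\PP_0$ or under some $\PP_\theta$.

\emph{Step 4: the second term.} Take $J=1$, $\theta=1$ and $\zeta^4=\min\{1,\ln(1/\alpha)/(8n)\}$. By Jensen's inequality and \eqref{eq:second},
\[
\mathrm{KL}(\PP_\theta,\PP_0)\le\E\ln\E_0[\Lambda_\theta^2\mid\mathcal W]\le\tfrac12\zeta^4\,\E\Sigma\le\tfrac14\ln(1/\alpha).
\]
By the Bretagnolle--Huber inequality \citep[Lemma 2.6]{Tsy}, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. One of them is therefore at least $\alpha^{1/4}/4>\alpha$.

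\emph{Step 5: the third term.} We now add a rarely visited state. Put
\[
\lambda=1-4^{-1/t_\star}\le\min\Big\{\frac34,\frac{\ln4}{t_\star}\Big\},\qquad
\epsilon=\min\Big\{\frac1L,\frac{t_\star\ln(1/\alpha)}{24n}\Big\}.
\]
Let $\PP'$ be the stationary HMM with emission densities $\varphi_1,\dots,\varphi_L$ and the following transition matrix $A$. From a state $\ell\le m$, the chain goes to $L$ with probability $\epsilon\lambda$, and otherwise moves according to $A_0$. From $L$, it goes to a uniform state in $\{1,\dots,m\}$ with probability $(1-\epsilon)\lambda$, and otherwise stays at $L$.

This chain is reversible, with $\pi_L=\epsilon$ and $\pi_\ell=(1-\epsilon)/m\ge\epsilon$ for $\ell\le m$. Since $\lambda\le3/4$, we have $A\ge\lambda\mathbf 1\pi^\top$ entrywise. The distance to stationarity after $t_\star$ steps is thus at most $(1-\lambda)^{t_\star}=1/4$, so $\tm\le t_\star$. The eigenvalues of $A$ are $1$, $1-\lambda$ and, with multiplicity $m-1$, $(1-\epsilon\lambda)/4$. All are at least $1/8$. Hence the symmetric matrix $\mathrm{diag}(\pi)A$ dominates $\mathrm{diag}(\pi)/8$ as a quadratic form, and $\sigma_L(T)\ge\|\varphi_1\|^2\epsilon/8$.

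Conditionally on the chain never visiting $L$, the observations have distribution $\PP_0$. This event has probability
\[
(1-\epsilon)(1-\epsilon\lambda)^{n+2}\ge\tfrac12e^{-6\epsilon n/t_\star}\ge\tfrac12\alpha^{1/4}.
\]
If $\PP_0(\tilde L\ne m)\le\alpha$, it follows that $\PP'(\tilde L=m)\ge\frac12\alpha^{1/4}(1-\alpha)>\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Since $\beta(h)\to0$ as $h\to0$, we can fix a dyadic $h\le1$ with $C\beta(h)\le\sigma_L(T)/2$. For large $n$ this bandwidth belongs to $\cG$, and the other terms in \eqref{eq:cond} tend to zero. Hence $\PP(\hat L\ne L)\le n^{-2}$ for large $n$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Proofs of the preliminary lemmas}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The unitary map $u\mapsto h^{d/2}u(h\,\cdot)$ sends $k_y$ to $h^{-d/2}K(\cdot-y/h)$, so we may assume that $h=1$. By density, and Fatou's lemma for (a), it suffices to consider smooth, compactly supported $u$ and $v$. The functions $g_u$ and $g_v$ are then smooth.

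For a smooth function $g$ on $[0,1]$,
\[
g(y)=\int_0^1\big[g(z)+(z-\mathbf 1_{\{z>y\}})g'(z)\big]\dd z .
\]
We apply this identity in each coordinate of each cell. Let $\Omega=\{0,1\}^d\times[0,1]^d$ carry the product $\nu$ of counting measure and Lebesgue measure, which has total mass $2^d$. For $\omega=(m,z)\in\Omega$, let $c(u,\omega)$ be the sequence with entries $c_i(u,\omega)=\partial^mg_u(i+z)$, $i\in\mathbb Z^d$. We obtain a function $w$, independent of $u$ and with $|w|\le1$, such that
\begin{equation}\label{eq:repr}
g_u(y)=\int_\Omega w(y,\omega)\,c_i(u,\omega)\dd\nu(\omega)\qquad\text{for }y\in I_i .
\end{equation}
By Plancherel's identity and the definition of $\kappa$,
\begin{equation}\label{eq:planch}
\int_\Omega\|c(u,\omega)\|_{\ell^2}^2\dd\nu(\omega)=\sum_{m\in\{0,1\}^d}\|\partial^mg_u\|^2\le\kappa\|u\|^2 .
\end{equation}
The Cauchy--Schwarz inequality in \eqref{eq:repr} gives $\sup_{I_i}g_u^2\le2^d\int c_i(u,\omega)^2\dd\nu$. Summing over $i$ and using \eqref{eq:planch} proves (a).

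For (b), define the matrices
\[
G(\omega,\omega')[i,i']=\sum_{t:\ y_t\in I_i,\ y'_t\in I_{i'}}\eta_t\,w(y_t,\omega)\,w(y'_t,\omega').
\]
For unit vectors $u$ and $v$, \eqref{eq:repr} and \eqref{eq:planch} give
\[
\sum_t\eta_tg_u(y_t)g_v(y'_t)=\iint\big\langle c(u,\omega),G(\omega,\omega')c(v,\omega')\big\rangle\dd\nu\dd\nu
\le\kappa\Big(\iint\|G(\omega,\omega')\|^2\dd\nu\dd\nu\Big)^{1/2}.
\]
Take the supremum over $u$ and $v$. By Minkowski's inequality with exponent $q/2$, the quantity to be bounded is at most $2^d\kappa\sup_{\omega,\omega'}|G(\omega,\omega')|_q$.

Fix $(\omega,\omega')$. After its zero rows and columns are deleted, $G$ satisfies the hypotheses of Lemma~\ref{lem:cited}(b). Its norm is a $\sqrt{N_2}$-Lipschitz function of its standardized entries. Gaussian concentration thus gives
\[
\PP\big(\|G\|>\E\|G\|+y\sqrt{N_2}\big)\le e^{-y^2/2},\qquad y\ge0 .
\]
A non-negative variable with tail at most $e^{-y^2/2}$ has $q$-th moment at most $2^{q/2}\Gamma(q/2+1)\le q^{q/2}$. Hence
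\[
|G|_q\le3\sqrt{N_1}+12\sqrt{N_2\ln n}+\sqrt{qN_2},
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $N_i$ be the count of box $i$ and $m_i$ its mean. Then $\E e^{N_i}\le e^{(e-1)m_i}\le1+2m_ie^{2\bar N}$. Since $e^N\le1+\sum_i(e^{N_i}-1)$ and $\sum_im_i=m$,
\[
\E e^N\le3m\,e^{2\bar N}\le e^{2\bar N+q}.
\]
Therefore $\PP(N>2\bar N+q+y)\le e^{-y}$ for $y\ge0$. This gives the second claim. It also gives the first, because a standard exponential variable has $L^q$ norm at most $q$.

For the third claim, take a box $i$ with $m_i=\bar N$, which exists because the $m_i$ are summable. Then $\E e^{-N_i}\le e^{-(1-1/e)\bar N}\le e^{-\bar N/2}$, so $\PP(N_i<\bar N/2-q)\le e^{-q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $Z$ be the sum to be bounded, and let $V=\sum_jz_j^2\le n$. For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence, for $0<\lambda\le1/2$,
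\[
\E\big[e^{\lambda z_j-\lambda^2z_j^2}\mid\mathcal F_{j-1}\big]\le\exp\big(\lambda\E[z_j\mid\mathcal F_{j-1}]\big).
\]
Iterating gives $\E e^{\lambda Z-\lambda^2V}\le1$. Apply Markov's inequality with $\lambda=1/k$ for $k=2,\dots,n+1$. With probability at least $1-ne^{-q}$, we have $Z\le V/k+qk$ for all these $k$. The choice $k=\lfloor\sqrt{V/q}\rfloor+2$ is admissible because $\sqrt n+2\le n+1$, and it gives $Z\le2\sqrt{qV}+2q$.
\end{proof}

\end{document}
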